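# Faster than matrix multiplication: a randomized global method for the $H_\infty$ norm of polynomially conditioned sparse systems

Claude

*Autonomous unpublished manuscript*

We give a randomized algorithm that computes the $H_\infty$ norm of a stable linear system globally, in continuous or discrete time, using the system matrices only through matrix–vector products. Let $N$ be the total number of states, inputs and outputs. Suppose that the matrices have $O(N)$ nonzero entries of $O(b)$ bits, and that $N$, the norms of the matrices and the resolvent norm on the stability boundary are at most $2^b$. Then error and failure probability $2^{-b}$ are achieved in $N^{2.271}b^{O(1)}$ bit operations, or $N^{5/2}b^{O(1)}$ with classical matrix multiplication. For $b$ polylogarithmic in $N$, this is asymptotically less than the cost of one dense matrix product by the same multiplication method. The sparsity pattern is arbitrary. At the same cost, and without the stability and resolvent assumptions, we compute the $\varepsilon$-spectral value set abscissa and radius with backward error $2^{-b}$, provided that $\varepsilon\le 2^b$ and $\varepsilon\|D\|\le 1-2^{-b}$. The main tool is a conditioning theorem for block Krylov matrices of slightly perturbed nonnormal matrices.

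*Keywords:* complex stability radius; spectral value sets; block Krylov methods; bit complexity.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times p}$ define the system
$$\dot x=Ax+Bw,\qquad z=Cx+Dw, \tag{1.1}$$
or, in discrete time,
$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k+Dw_k. \tag{1.2}$$
For stable $A$, the $H_\infty$ norm $\|G\|_\infty$ is the supremum of the 2-norm of $G(\lambda)=C(\lambda I-A)^{-1}B+D$ over the *stability boundary*: the imaginary axis for (1.1), the unit circle for (1.2). Its reciprocal is the complex stability radius.

Level-set methods (Boyd & Balakrishnan, 1990; Bruinsma & Steinbuch, 1990; Benner & Mitchell, 2018) find the global maximum by solving dense eigenvalue problems. Methods for large sparse systems (Guglielmi *et al.*, 2013; Mitchell & Overton, 2016; Aliyev *et al.*, 2017) may stop at a local maximum. The certificate of Schwerdtner *et al.* (2020) returns to a search for imaginary eigenvalues. Mitchell & Overton (2016, Sections 3 and 4) identify the obstacle for spectral-value-set methods: a lower bound on the stability radius is reliable only if the spectral value set abscissa has been found globally. They observe that this appears to take cubic time, and they doubt that a scaleable method exists.

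Dense eigenvalue problems can be solved in nearly the time of a matrix product (Banks *et al.*, 2023). The question is therefore whether sparsity alone allows a global, high-accuracy answer for less than that. We show that it does.

Suppose that matrices of order $s$ are multiplied in $O(s^\varpi)$ operations, where $2<\varpi\le3$. Consider a stable system with $N=n+m+p$ and $O(N)$ nonzero entries, whose norm and boundary resolvent norm are polynomial in $N$. Our randomized algorithm finds $\|G\|_\infty$ and a nearly optimal frequency, to inverse-polynomial accuracy, in
$$N^{3-1/(\varpi-1)}(\log N)^{O(1)}$$
bit operations. The exponent is smaller than $\varpi$ by $(\varpi-2)^2/(\varpi-1)$. It equals $5/2$ for $\varpi=3$ and is below $2.271$ for $\varpi=2.3714$ (Alman *et al.*, 2025). The same bound holds, in a backward-error sense and for $\varepsilon\|D\|$ bounded away from 1, for the spectral value set abscissa and radius. These include the spectral abscissa and radius of a sparse nonnormal matrix. We know of no earlier bound below the cost of fast dense multiplication for any of these problems on general sparsity patterns.

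The closest work is the sparse linear solver of Peng & Vempala (2021), improved by Nie (2022), whose exponent we match. Thus maximizing over all frequencies costs no more, up to logarithmic factors, than Nie's bound for a linear solve at a single frequency. Our algorithm uses long multiprecision numbers, as theirs do. It is a complexity result, and we make no claim about practical speed.

Section 2 fixes the definitions and the cost model. Section 3 recalls the Peng–Vempala method and explains why it does not apply directly. Section 4 presents the algorithm and the main results, Theorems 4.7 and 4.8. They depend on a subroutine for traces, which is justified in Sections 5 and 6.

## 2. Spectral value sets and the cost model

We write $\|\cdot\|$ for the 2-norm and $\operatorname{sv}_j$ for the $j$th largest singular value.

DEFINITION 2.1 For $\varepsilon\ge0$ with $\varepsilon\|D\|<1$, the *spectral value set* $\sigma_\varepsilon(A,B,C,D)$ is the union of the spectra of
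$$A_\Delta=A+B\Delta(I-D\Delta)^{-1}C,\qquad \|\Delta\|\le\varepsilon .$$
Its *abscissa* $\alpha_\varepsilon$ and *radius* $\rho_\varepsilon$ are the largest real part and the largest modulus of its points.

LEMMA 2.2 We have $\lambda\in\sigma_\varepsilon(A,B,C,D)$ if and only if there are $x\ne0$ and $w$ with $\lambda x=Ax+Bw$ and $\|w\|\le\varepsilon\|Cx+Dw\|$.

*Proof.* If $A_\Delta x=\lambda x$, take $z=(I-D\Delta)^{-1}Cx$ and $w=\Delta z$, so that $z=Cx+Dw$. Conversely, put $z=Cx+Dw$ and take $\Delta=wz^*/\|z\|^2$, or $\Delta=0$ if $z=0$. □

The following is assumed throughout.

ASSUMPTION 2.3 Let $N=n+m+p$, and let $Z$ be $N$ plus the number of nonzero entries of $S=\begin{bmatrix}A&B\\C&D\end{bmatrix}$. An integer $b$ is given such that $N\le2^b$, $\|S\|\le2^b$, and the real and imaginary parts of the entries of $S$ are multiples of $2^{-b}$. We write $K=2^b$.

We use fixed-point arithmetic, in which an operation on $\ell$-bit numbers costs $\ell(\log\ell)^{O(1)}$. We fix a recursive bilinear matrix multiplication algorithm over $\mathbb Q$ with exponent $\varpi\in(2,3]$, and put
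$$\beta=\frac{\varpi-2}{\varpi-1},\qquad \mathcal T(N,Z)=N^2Z^{\beta}+NZ .$$

DEFINITION 2.4 A matrix of norm $2^{O(b)}$ has *product cost* $Z$ if, for each $\ell\ge b$, its product with a vector of norm at most 1 can be computed with error $2^{-\ell}$ in $Z\ell\,(b\log\ell)^{O(1)}$ bit operations.

The system matrices and their adjoints have product cost $Z$. So does any matrix formed from them and from identities by a bounded number of sums, products, block assemblies and multiplications by scalars of $O(b)$ bits.

We call a randomized computation *fast* if it takes $\mathcal T(N,Z)b^{O(1)}$ bit operations and its failure probability can be made at most $2^{-cb}$ for any prescribed constant $c$. A sequence of $b^{O(1)}$ fast computations is fast. Constant factors in $N$, $Z$ and $b$ do not affect this notion.

## 3. The block Krylov method of Peng and Vempala

For $M\in\mathbb C^{N\times N}$, $U\in\mathbb C^{s\times N}$ and $Y\in\mathbb C^{N\times s}$, the block Krylov matrices of depth $d\approx N/s$ are
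$$\mathcal O_0=\begin{bmatrix}U\\UM\\ \vdots\\UM^{d-1}\end{bmatrix},\qquad \mathcal C_0=\begin{bmatrix}Y&MY&\cdots&M^{d-1}Y\end{bmatrix}. \tag{3.1}$$
Their product is block Hankel and can be inverted in about $ds^\varpi$ arithmetic operations. Eberly *et al.* (2007) used this in exact computation. Peng & Vempala (2021) made it work numerically by bounding the condition numbers of (3.1) after a random perturbation of $M$. If about $d$ digits suffice and $U$ is cheap to apply, the cost is about $NZd+d^2s^\varpi$. The best choice of $s$ then gives $\mathcal T(N,Z)$.

Two difficulties prevent a direct application. First, the conditioning results of Peng & Vempala and of Nie concern symmetric matrices. For a linear system one can pass to $M^*M$, but this loses the eigenvalues. Second, the usual level-set test asks whether a Hamiltonian matrix has an eigenvalue exactly on the imaginary axis, and an unstructured perturbation destroys that property. We remove the second difficulty in Section 4 and the first in Section 5.

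## 4. Level tests from traces: a global algorithm

### 4.1 *The trace subroutine*

The following theorem is proved in Section 6.

THEOREM 4.1 Let $M\in\mathbb C^{N\times N}$ have product cost $Z\ge N$, where $N\le 2^b$. Let $k\le b$, and define
$$X_0=M,\qquad X_{j+1}=c_jX_j+c_j'I+c_j''X_j^{-1}\quad(0\le j<k), \tag{4.1}$$
with given rational coefficients of at most $b$ bits. Suppose that $\|X_j\|,\|X_j^{-1}\|\le2^b$ for $0\le j\le k$. Then $\operatorname{tr}X_k^{-1}$ and $\operatorname{tr}(MX_k^{-1})$ can be computed, with error and failure probability at most $2^{-b}$, in $\mathcal T(N,Z)b^{O(1)}$ bit operations.

We apply it to Newton's iteration for the matrix sign function (Roberts, 1980). The next estimate is of a standard kind; compare Banks *et al.* (2023).

LEMMA 4.2 Let $\kappa\ge1$ bound $\|X_0\|$ and $\|(\mathrm i\omega I-X_0)^{-1}\|$ for all real $\omega$, and let $X_{j+1}=(X_j+X_j^{-1})/2$. Then $\|\operatorname{sign}X_0\|=O(\kappa^2)$ and
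$$\|X_j^{\pm1}-\operatorname{sign}X_0\|=O(\kappa^5)\exp\bigl(-2^j/(9\kappa^3)\bigr).$$

*Proof.* The spectrum lies inside the two regions $\{|\zeta|\le2\kappa,\ \pm\operatorname{Re}\zeta\ge1/(2\kappa)\}$. Their boundaries have length $O(\kappa)$, and the resolvent norm there is at most $2\kappa$. In the right-hand region, $v=(\zeta-1)/(\zeta+1)$ satisfies $|v|\le1-1/(9\kappa^3)$. The $j$th scalar iterate is $f_j=(1+v^{2^j})/(1-v^{2^j})$, so $|f_j^{\pm1}-1|\le18\kappa^3|v|^{2^j}$. Since $f_j$ is odd in $\zeta$, Cauchy's integral formula gives both claims. □

Consequently, if $\kappa=2^{O(b)}$ for $X_0=M$, then $O(b)$ steps suffice. Both $\operatorname{tr}\operatorname{sign}M$ and $\operatorname{tr}(M\operatorname{sign}M)$ can then be computed fast to any accuracy $2^{-O(b)}$.

### 4.2 *Testing definiteness on an interval*

KEY OBSERVATION 4.3 Adding $\mathrm i\tau I$ to a Hermitian matrix polynomial removes all its real eigenvalues. The intervals on which it had a negative eigenvalue can still be detected, through a single trace.

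The precise statement is a variant of the argument principle.

LEMMA 4.4 Let $R$ be a Hermitian matrix polynomial of degree 6 with leading coefficient $cI$, $c>0$, and let $r_j(x)$ be the eigenvalues of $R(x)$. For $\tau>0$, let $\mathcal A$ be the block companion matrix of $(R+\mathrm i\tau I)/c$, and put $M=-\mathrm i\mathcal A$. Then, with arguments in $(0,\pi)$,
$$\Theta:=\int_{\mathbb R}\sum_j\arg\bigl(r_j(x)+\mathrm i\tau\bigr)\,dx=\pi\operatorname{Im}\operatorname{tr}(M\operatorname{sign}M).$$

*Proof.* The eigenvalues $\nu_l$ of $\mathcal A$ are nonreal, because $R(x)+\mathrm i\tau I$ is invertible for real $x$. The integrand is a continuous argument of $\prod_l(x-\nu_l)$, and it is $O(x^{-6})$ at infinity. It therefore equals $\sum_l\operatorname{Arg}(x-\nu_l)$, which is also continuous and vanishes at $+\infty$. From $\operatorname{arccot}u+\operatorname{arccot}(-u)=\pi$ we obtain
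$$\int_{-T}^T\operatorname{Arg}(x-\nu)\,dx=-\pi\operatorname{sgn}(\operatorname{Im}\nu)\,(T+\operatorname{Re}\nu)+o(1).$$
Since $\Theta$ is finite, the terms in $T$ cancel in the sum over $l$. Hence $\Theta=-\pi\sum_l\operatorname{sgn}(\operatorname{Im}\nu_l)\operatorname{Re}\nu_l$. The eigenvalues of $M$ are $\operatorname{Im}\nu_l-\mathrm i\operatorname{Re}\nu_l$, which gives the formula. □

THEOREM 4.5 Let $Q(t)=Q_0+tQ_1+t^2Q_2$ have Hermitian coefficients of order at most $N$, product cost $Z$ and norm at most $\kappa=2^{O(b)}$. Let $\eta\in(0,1]$ be a rational of $O(b)$ bits. A fast computation returns a true statement from the following two:

(a) $\lambda_{\min}(Q(t))<3\eta$ for some $t\in[-1,1]$;

(b) $\lambda_{\min}(Q(t))>\eta$ for all $t\in[-1,1]$.

*Proof.* We may take $\kappa$ to be a positive integer. Apply Lemma 4.4 with $\tau=\eta^2/(24N\kappa)$ and
$$R(x)=(1+x^2)^2\left[Q\Bigl(\frac{2x}{1+x^2}\Bigr)-3\eta I+\frac\eta2(1+x^2)I\right].$$

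If (a) is false, then $R(x)\succeq\frac\eta2(1+x^2)^3I$ on $\mathbb R$. Since $\arg(r+\mathrm i\tau)\le\tau/r$ for $r>0$,
$$\Theta\le\pi N\tau/\eta=\pi\eta/(24\kappa).$$

Suppose that (b) is false. The map $x\mapsto2x/(1+x^2)$ takes $[-1,1]$ onto itself, and its composition with $Q$ is $6\kappa$-Lipschitz. Thus $R(x)$ has a nonpositive eigenvalue on a subinterval of $[-1,1]$ of length $\eta/(6\kappa)$, and
$$\Theta\ge\pi\eta/(12\kappa).$$

We compute $\Theta$ with error less than $\pi\eta/(48\kappa)$, and return (a) if the result exceeds $\pi\eta/(16\kappa)$ and (b) otherwise.

It remains to check that this is fast. The matrix $\mathcal A$ has order at most $6N$, product cost $Z$ and norm $2^{O(b)}$. For real $|x|\le2\|\mathcal A\|$, substitution reduces a linear system with $xI-\mathcal A$ to one with $R(x)+\mathrm i\tau I$, whose inverse has norm at most $1/\tau$. All other factors in the substitution have norm $2^{O(b)}$. For larger $|x|$ the Neumann series applies. The resolvent of $M$ is therefore $2^{O(b)}$ on the imaginary axis, as Section 4.1 requires. □

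### 4.3 *The level test and the outer iteration*

An *arc* is a set of one of the forms
$$\{a+\mathrm i\Omega t:t\in J\},\qquad \Bigl\{a\,\frac{1+\mathrm it}{1-\mathrm it}:t\in J\Bigr\},$$
where $J\subseteq[-1,1]$ is a closed interval, and $a$, $\Omega$ and the endpoints of $J$ are rationals of $O(b)$ bits. A circle about the origin is the union of two arcs, with opposite signs of $a$.

LEMMA 4.6 (Level test) Let $\Gamma$ be an arc, and let $\varepsilon\ge0$ and $\delta\in(0,1)$ be rationals of $O(b)$ bits. There is an explicit $\delta'=2^{-O(b)}$ such that a fast computation returns a true statement from the following two:

(I) for some $\lambda\in\Gamma$ and some unit vector $(x,w)$,
$$\|(A-\lambda I)x+Bw\|\le\delta,\qquad \|w\|\le\varepsilon\|Cx+Dw\|+\delta;$$

(II) for all $\lambda\in\Gamma$, we have $\operatorname{sv}_n(\lambda I-A)\ge\delta'$ and $\varepsilon\|G(\lambda)\|<1$.

*Proof.* Put $\mu=\delta^2/(2(1+\varepsilon K)^2)$ and $\eta=\mu\delta^2/3$, and consider the Hermitian form
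$$q_\lambda(x,w)=\|(A-\lambda I)x+Bw\|^2+\mu\bigl(\|w\|^2-\varepsilon^2\|Cx+Dw\|^2\bigr).$$
On a straight arc, $q_\lambda$ is quadratic in $t$. On a circular arc, $(1+t^2)q_\lambda$ is. Map $J$ affinely onto $[-1,1]$ and apply Theorem 4.5.

In case (a), $q_\lambda(x,w)<\mu\delta^2$ for some $\lambda\in\Gamma$ and some unit vector. The squared residual is then at most $\mu\delta^2+\mu\varepsilon^2K^2\le\delta^2$, and $\|w\|^2\le\varepsilon^2\|Cx+Dw\|^2+\delta^2$. This gives (I).

In case (b), $q_\lambda>\eta/2$ on all unit vectors, for all $\lambda\in\Gamma$. Taking $w=0$ gives the first part of (II), with $\delta'=\eta/2$. Taking $x=(\lambda I-A)^{-1}Bw$ gives the second. □

ALGORITHM LTB (level-test bisection)

*Input:* a tolerance $\delta$ and an interval $[a_-,a_+]$, together with an arc $\Gamma$ for the norm, or with $\varepsilon$ and $\Omega$ for the abscissa or radius.

While $a_+-a_->\delta$, let $a$ be the midpoint and perform the applicable step.

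1. *Norm.* Run the level test on $\Gamma$ with $\varepsilon=1/a$. Set $a_-=a$ in case (I) and $a_+=a$ in case (II).
2. *Abscissa.* Run the level test on $a+\mathrm i[-\Omega,\Omega]$. In case (II), count the eigenvalues of $A$ with real part greater than $a$. Set $a_+=a$ if (II) was returned and the count is zero, and set $a_-=a$ otherwise.
3. *Radius.* Proceed as in step 2, requiring (II) on both halves of the circle $|\lambda|=a$ and counting the eigenvalues outside it.

Return $a_+$.

### 4.4 *Global accuracy and cost*

THEOREM 4.7 Under Assumption 2.3, suppose that $A$ is stable and that $\|(\lambda I-A)^{-1}\|\le2^b$ on the stability boundary. A randomized algorithm using $(N^2Z^\beta+NZ)\,b^{O(1)}$ bit operations returns a number $\gamma$ and a boundary point $\lambda$ such that, with probability at least $1-2^{-b}$,
$$\bigl|\gamma-\|G\|_\infty\bigr|\le2^{-b},\qquad \|G(\lambda)\|\ge\|G\|_\infty-2^{-b}.$$

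*Proof.* Let $\delta=K^{-c}$ for a large constant integer $c$. For an arc $\Gamma$ in the stability boundary, write $g(\Gamma)=\max_\Gamma\|G\|\le2K^3$. Run Algorithm LTB from $[0,2K^3]$.

Outcome (II) gives $g(\Gamma)<a$. In outcome (I), $x=(\lambda I-A)^{-1}Bw+e$ with $\|e\|\le K\delta$. Hence $1\le(1+K^2)\|w\|+K\delta$, and so $\|w\|\ge1/(4K^2)$. Moreover,
$$a\|w\|\le\|G(\lambda)\|\,\|w\|+(K^2+a)\delta,$$
which gives $g(\Gamma)\ge a-12K^5\delta$. After $O(b)$ tests, the returned value therefore lies in $[g(\Gamma),\,g(\Gamma)+13K^5\delta]$.

In discrete time, apply this to both halves of the unit circle and keep the one with the larger value. In continuous time, use $\Gamma=\mathrm i[-\Omega,\Omega]$ with $\Omega=K+K^2/\delta$. For $|\omega|\ge\Omega$ we have $\|G(\mathrm i\omega)-D\|\le\delta$, so $\|G\|_\infty\le g(\Gamma)+2\delta$. This yields $\gamma$.

To find $\lambda$, repeatedly halve the parameter interval and keep the half with the larger computed value. Each halving lowers $g$ by at most $13K^5\delta$. After $O(\log(K/\delta))$ halvings, the arc has length at most $\delta$. Since $\|G'\|\le K^4$ on the boundary, every point of that arc is optimal to within $O(K^5\delta\log(K/\delta))$. For large $c$ this is at most $1/K$. In total, $O(b^2)$ fast tests are used. □

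The next result needs neither stability nor a resolvent bound.

THEOREM 4.8 Under Assumption 2.3, let $\varepsilon\in[0,2^b]$ be a rational of $O(b)$ bits with $\varepsilon\|D\|\le1-2^{-b}$. A randomized algorithm using $(N^2Z^\beta+NZ)\,b^{O(1)}$ bit operations returns $\hat\alpha$ such that, with probability at least $1-2^{-b}$,
$$\alpha_\varepsilon(A,B,C,D)\le\hat\alpha\le\alpha_\varepsilon(A+E,B,C,D)\quad\text{for some }E\text{ with }\|E\|\le2^{-b}.$$
The same holds with $\rho_\varepsilon$ in place of $\alpha_\varepsilon$.

*Proof.* The spectral value set lies in $|\lambda|\le K+K^4$. Take $\Omega=4K^4$ and $\delta=K^{-10}$, and run Algorithm LTB from $[-\Omega,\Omega]$. Suppressing $B,C,D$, we show that at every stage
$$\alpha_\varepsilon(A)<a_+,\qquad a_-\le\alpha_\varepsilon(A+E)\ \text{ for some }\|E\|\le8K^5\delta. \tag{4.2}$$

Suppose that the test returns (I). Then $\|w\|\le K^3\|x\|+K\delta$, so $\|x\|\ge1/(4K^3)$. Let $w'$ be obtained by shortening $w$ by $\min(\|w\|,K\delta)$. If $w'\ne0$, then
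$$\varepsilon\|Cx+Dw'\|\ge\|w\|-\delta-(1-1/K)K\delta=\|w'\|,$$
and for $w'=0$ the resulting inequality is trivial. The residual $e=(A-\lambda I)x+Bw'$ has norm at most $2K^2\delta$. With $E=-ex^*/\|x\|^2$, Lemma 2.2 gives $\lambda\in\sigma_\varepsilon(A+E)$, as (4.2) requires.

Suppose that the test returns (II). By Lemma 2.2 and the choice of $\Omega$, the whole line $\operatorname{Re}\lambda=a$ misses $\sigma_\varepsilon(A)$. The resolvent of $A$ is bounded by $1/\delta'$ on this line, so the integer $\operatorname{tr}\operatorname{sign}(A-aI)$ can be found fast. It determines the required count. If the count is positive, then $\alpha_\varepsilon(A)>a$. If it is zero, no eigenvalue of $A_{t\Delta}$ can cross the line as $t$ increases from 0 to 1, for any $\|\Delta\|\le\varepsilon$. Hence $\alpha_\varepsilon(A)<a$.

This proves (4.2). On termination, $a_+\le\alpha_\varepsilon(A+E+\delta I)$, and $8K^5\delta+\delta\le1/K$.

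For the radius, start from $[0,\Omega]$. To count eigenvalues, use (4.1) with
$$X_0=A+aI,\qquad X_1=I-2aX_0^{-1},$$
followed by Newton steps. Eigenvalues of $A$ outside the circle correspond to eigenvalues of $X_1$ in the right half-plane. Under (II), $\|X_0^{-1}\|\le1/\delta'$, and the identity
$$X_1-\mathrm i\omega I=\bigl[(1-\mathrm i\omega)A-a(1+\mathrm i\omega)I\bigr]X_0^{-1}$$
bounds the resolvent of $X_1$ on the imaginary axis by $(K+a)/\delta'$. Thus Lemma 4.2 and Theorem 4.1 apply. In the last step, replace $\delta I$ by $\delta e^{\mathrm i\phi}I$, where $\phi$ is an argument of an outermost point of $\sigma_\varepsilon(A+E)$. □

REMARK 4.9 With $\varepsilon=0$, Theorem 4.8 distinguishes unstable sparse matrices from those whose distance to instability exceeds $2^{-b}$. With $B=C=I$ and $D=0$, it places $\hat\alpha$ between the pseudospectral abscissae at levels $\varepsilon$ and $\varepsilon+2^{-b}$.

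## 5. Block Krylov matrices of a nonnormal matrix

From now on, $N$ is the order of $M$ and $q=\lceil\log_2N\rceil$. Gaussian variables are standard complex ones, with density $e^{-|\zeta|^2}/\pi$.

THEOREM 5.1 There is an absolute constant $c$ with the following property. Let $\|M\|\le1/2$, $0<\epsilon\le1/2$ and $h=q^4+\log_2(1/\epsilon)$. Let $k_0$ be an integer with $ch\le k_0\le N/4$, and put
$$d=\lceil N/(4k_0)\rceil,\qquad s=12qk_0 .$$
There are random matrices $E\in\mathbb C^{N\times N}$, $U\in\mathbb C^{s\times N}$ and $Y\in\mathbb C^{N\times s}$, constructed without reference to $M$, each of which can be applied to a vector in $O(Nq^3)$ arithmetic operations. With probability at least $3/4$, we have $\|E\|\le\epsilon$ and $\|U\|,\|Y\|\le\sqrt{3q}$, and the matrices (3.1) for $M+E$ satisfy
$$\operatorname{sv}_N(\mathcal O_0),\ \operatorname{sv}_N(\mathcal C_0)\ge2^{-cqhd}.$$

Pseudospectral shattering (Banks *et al.*, 2023; Shah *et al.*, 2024; Colbrook, 2026) controls eigenvalue gaps and eigenvectors. We need only to control approximate multiplicities. We also allow (3.1) to be redundant by a factor $O(q)$, so that full rank can be reached in rounds.

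### 5.1 *Random butterfly products*

A *butterfly factor* is a matrix of order $2^q$ whose $(j,l)$ entry can be nonzero only if $j=l$, or if $j$ and $l$ differ exactly in one prescribed binary digit. Every permutation matrix is a product of $2q-1$ such factors with entries 0 and 1, for a fixed sequence of digits (Beneš, 1964). Related networks serve as preconditioners in exact linear algebra (Chen *et al.*, 2002). The next lemma is a weak form of a result of Dao *et al.* (2020).

LEMMA 5.2 There is a fixed sequence of $L=O(q^2)$ digits with the following property. Every matrix of order $2^q$ with at most $2^q$ nonzero entries, all of modulus at most 1, is a product of butterfly factors with these digits and with entries of modulus at most 1.

*Proof.* Write the matrix as $S_1^{T}S_2S_3$, where $S_2$ is diagonal and lists the nonzero entries, and $S_1,S_3$ are 0–1 matrices with at most one 1 in each row. Such a 0–1 matrix makes $c_j$ copies of coordinate $j$, with $\sum c_j\le2^q$, and then permutes them.

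To realize it, first erase the coordinates with $c_j=0$. In round $t=1,\dots,q$, raise the number of copies of coordinate $j$ to $\min(c_j,2^t)$. This takes one permutation, pairing each value to be copied with an unused position, and one butterfly factor. A last permutation puts the copies in place. Diagonal matrices are butterfly factors, and transposition reverses the sequence of digits. □

Let $g\in\mathbb C^\nu$, $\nu=2^{q+1}L$, list the free entries of these factors. Let $\mathcal K(g)$ be the leading $N\times N$ submatrix of their product, divided by $(2N)^L$. For Gaussian $g$ we call $\mathcal K=\mathcal K(g)$ a *random butterfly product*. It can be applied in $O(Nq^2)$ operations. We have $\|\mathcal K\|\le1$ unless some $|g_j|>N$, an event of probability at most $\nu e^{-N^2}$. Put
$$\chi=N^2(12N^2\nu)^L=2^{O(q^3)}.$$

LEMMA 5.3 Let $f$ be a polynomial of degree $R\in[1,N]$ in the entries of an $N\times N$ matrix, with leading homogeneous part $f_R$. Suppose that $|f_R(E_0)|\ge\tau^R>0$ for some $E_0$ with entries of modulus at most 1. Then
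$$\mathbb P\bigl\{|f(\mathcal K)|<(\tau/\chi)^R\bigr\}\le N^{-2}.$$
If $f(E)=\det(X+V_1EV_2)$ for constant matrices $X,V_1,V_2$, this probability is also at most $2^{-R}$.

*Proof.* The form $f_R$ has at most $N^{2R}$ monomials, so one has a coefficient of modulus at least $(\tau/N^2)^R$. Set all variables absent from that monomial to zero. Cauchy's estimate then gives a matrix $E_1$ with at most $R$ nonzero entries, each of modulus 1, such that $|f_R(E_1)|\ge(\tau/N^2)^R$.

By Lemma 5.2, the polynomial $F(g)=f(\mathcal K(g))$ has degree $e=RL$. Its leading part has modulus at least
$$\phi=(\tau/N^2)^R(2N)^{-e}$$
at a point $g_1$ whose entries have modulus at most 1.

Write $g=\xi g_1/\|g_1\|+g_\perp$ and condition on $g_\perp$. Then $F$ is a polynomial of degree $e$ in the Gaussian variable $\xi$, with leading coefficient of modulus at least $\nu^{-e/2}\phi$. For a monic polynomial of degree $e$, the set where its modulus is at most $t^e$ has area at most $\pi t^2$ (Pólya, 1928). Taking $t=1/N$ proves the first claim.

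In the determinantal case, each entry of $g$ enters $\mathcal K$ through a term of rank at most one, so $F$ is affine in each variable. Some monomial of degree $e$ has a coefficient $c_*$ with $|c_*|\ge\nu^{-e}\phi$. For Gaussian $\xi$ we have $\mathbb E|u\xi+v|^{-1}\le3/|u|$, because the density is at most $1/\pi$. Apply this successively to the $e$ variables of that monomial. Each application replaces the polynomial by a partial derivative, and the last derivative is the constant $c_*$. Hence $\mathbb E|F|^{-1}\le3^e/|c_*|$. Markov's inequality gives $\mathbb P\{|F|<6^{-e}|c_*|\}\le2^{-e}$, which proves the second claim. □

We shall also use an elementary fact. If $T$ has order $R$, $\|T\|\le1$ and $|\det T|\ge t^R$, then $\operatorname{sv}_j(T)^{R-j+1}\ge t^R$. Therefore
$$\operatorname{sv}_{\lceil R/2\rceil}(T)\ge t^2,\qquad \operatorname{sv}_{\lceil R/4\rceil}(T)\ge t^{4/3}. \tag{5.1}$$

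### 5.2 *Removing large multiplicities*

Put $\theta=32\chi^2$ and $\tau_j=\epsilon\theta^{-2j}$. With independent random butterfly products $\mathcal K_j$, define
$$E=\sum_{j=0}^{3q-1}\frac{\tau_j}{\theta}\,\mathcal K_j,\qquad \varrho=\frac{\tau_{3q}}6=2^{-O(h)}.$$

LEMMA 5.4 Under the hypotheses of Theorem 5.1, with $c$ sufficiently large, the following hold with probability at least $9/10$: $\|E\|\le\epsilon$, and
$$\operatorname{sv}_{N-k_0}(M+E-\zeta I)\ge\varrho\,(1+|\zeta|)\quad\text{for all }\zeta\in\mathbb C. \tag{5.2}$$

*Proof.* We count the event that some $\|\mathcal K_j\|>1$ as a failure. Otherwise $\|E\|\le\epsilon$.

Fix $\zeta$. Let $M_j$ be $M-\zeta I$ plus the first $j$ terms of $E$, and let $n_j$ be the number of its singular values below $\tau_j$. Weyl's inequality gives $n_{j+1}\le n_j$. We claim that, given the earlier terms and $k=n_j\ge1$, we have $n_{j+1}\le3k/4$ outside a further event of probability at most $2^{-k}$.

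In singular vector bases, write $M_j=\Sigma_1\oplus\Sigma_2$, where $\Sigma_2$ holds the $k$ small singular values. Partition $\mathcal K_j$ into blocks $\mathcal K_{11},\dots,\mathcal K_{22}$ in the same bases, and put $t=\tau_j/\theta$. The matrix $T=\Sigma_2/t+\mathcal K_{22}$ has norm at most $2\theta$. By the determinantal case of Lemma 5.3, with $\tau=1$, we have $|\det T|\ge\chi^{-k}$ except with probability $2^{-k}$. Then (5.1) gives
$$\operatorname{sv}_{\lceil k/4\rceil}(T)\ge2\theta\,(2\theta\chi)^{-4/3}=8/\theta .$$

The leading block $\Sigma_1+t\mathcal K_{11}$ of $M_{j+1}$ has smallest singular value at least $\tau_j/2$. Its Schur complement differs from $tT$ by at most $2t/\theta$, and so has $\lceil k/4\rceil$ singular values at least $6t/\theta$. The two triangular factors in the block elimination have inverses of norm at most 2. Hence $M_{j+1}$ has at least $N-k+\lceil k/4\rceil$ singular values at least $t/\theta=\tau_{j+1}$. This proves the claim.

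Since $(3/4)^{3q}N<1$, it follows that $n_{3q}\le k_0$ except with probability $3q2^{-k_0}$. Apply this on a $(\tau_{3q}/2)$-net of the disc $|\zeta|\le2$, with at most $81\tau_{3q}^{-2}$ points. Weyl's inequality gives (5.2) on the disc. Outside it, (5.2) follows from $\|M+E\|\le1$. The total failure probability is at most
$$3q\nu e^{-N^2}+243q\,\tau_{3q}^{-2}\,2^{-k_0}.$$
Because $N\ge4k_0\ge4ch$, this is below $1/10$ for large $c$. □

### 5.3 *Proof of Theorem 5.1*

Condition on the event in Lemma 5.4, and write $M$ for $M+E$. Let $f(\zeta)=c_*\prod_l(\zeta-\zeta_l)$ have degree less than $r$ and a coefficient vector of norm 1. Then $|c_*|\prod_l(1+|\zeta_l|)\ge1$. Applying (5.2) to each factor gives
$$\|f(M)v\|\ge\varrho^{\,r}\|v\|\quad\text{on a subspace of codimension at most }rk_0. \tag{5.3}$$

*Step 1: good rows exist for every subspace.* Let $V\in\mathbb C^{N\times k}$ have orthonormal columns, with $k\ge1$. Put
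$$r=\max\{1,\lfloor k/(4k_0)\rfloor\},\quad a=\lceil k/(2r)\rceil,\quad R=ar,\quad \tau=\frac{\varrho^{2d}}{72N^2}.$$
Then $r\le d$, $a\le4k_0$ and $k/2\le R\le k$. We claim that there are unit rows $u_1,\dots,u_a$ and a matrix $W\in\mathbb C^{k\times R}$ with orthonormal columns such that
$$\bigl|\det\,[\,u_lM^jVW\,]_{1\le l\le a,\ 0\le j<r}\bigr|\ge\tau^R . \tag{5.4}$$

Choose the rows in succession. When $u_l$ is to be chosen, let $V'$ be an orthonormal basis for the part of $\operatorname{range}V$ annihilated by all $u_{l'}M^j$ with $l'<l$ and $j<r$. It has more than $k/2$ columns. It suffices to find a unit row $u$ such that
$$\|uf(M)V'\|\ge\tau\quad\text{for every }f\text{ as in (5.3)}. \tag{5.5}$$
Indeed, Gram–Schmidt then gives a $W$ that makes the matrix in (5.4) block triangular, with all singular values of its diagonal blocks at least $\tau$.

For $r=1$, take the adjoint of a column of $V'$. For $r\ge2$, (5.3) shows that $f(M)V'$ has at least $k/2-rk_0\ge rk_0\ge2r$ singular values at least $\varrho^r$. For a Gaussian row $u$ and fixed $f$, therefore,
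$$\mathbb P\{\|uf(M)V'\|\le t\}\le(t/\varrho^r)^{4r}.$$
Take $t=\varrho^{2r}/(18N)$ and a $t/(4N)$-net of the unit sphere in $\mathbb C^r$, with at most $(9N/t)^{2r}$ points. The union of these events over the net has probability at most $2^{-2r}$. Also, $\|u\|\le2\sqrt N$ with probability at least $3/4$, and in that case $f\mapsto uf(M)V'$ is $2N$-Lipschitz. Hence some $u$ with $\|u\|\le2\sqrt N$ satisfies $\|uf(M)V'\|\ge t/2$ for every $f$. Normalizing it gives (5.5).

*Step 2: a butterfly product does almost as well.* Let $U'$ consist of the first $4k_0$ rows of a new random butterfly product, and let $\mathcal O'$ be $1/N$ times the stack of $U',U'M,\dots,U'M^{d-1}$. The determinant in (5.4) is homogeneous of degree $R\le N$ in the rows $u_l$. By Lemma 5.3 and (5.1), except with probability $N^{-2}+\nu e^{-N^2}$,
$$\|U'\|\le1,\qquad\|\mathcal O'\|\le1,\qquad \operatorname{sv}_{\lceil k/4\rceil}(\mathcal O'V)\ge\tau':=\Bigl(\frac{\tau}{\chi N}\Bigr)^2. \tag{5.6}$$

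*Step 3: repetition gives full rank.* Let $U$ be the stack of $3q$ independent copies of $U'$, and add the corresponding matrices $\mathcal O'$ one at a time. Suppose that the current stack $\mathcal S$ has exactly $k\ge1$ of its $N$ singular values below $t\le1$, counting zeros. Initially $\mathcal S$ is empty, $k=N$ and $t=1$. Let $V$ contain the corresponding right singular vectors.

By (5.6), the next $\mathcal O'$ is bounded below by $\tau'$ on a subspace of $\operatorname{range}V$ of dimension at least $k/4$. For $v=v_1+v_2$, with $v_1\perp\operatorname{range}V$ and $v_2$ in that subspace,
$$\|\mathcal Sv\|\ge t\|v_1\|,\qquad \|\mathcal O'v\|\ge\tau'\|v_2\|-\|v_1\|.$$
The enlarged stack is thus bounded below by $t\tau'/3$ on these vectors, and it has at most $3k/4$ singular values below that number. After $3q$ rounds none remain, so
$$\operatorname{sv}_N(\mathcal O_0)\ge(\tau'/3)^{3q}=2^{-O(qhd)}.$$

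Property (5.2) also holds for the transpose, so an independent copy of $U^T$ serves as $Y$. The total failure probability is at most $1/10+6q(N^{-2}+\nu e^{-N^2})<1/4$ for large $c$. □

## 6. Evaluating the traces

We now carry out (4.1) without forming its iterates. Each iterate is represented by a block Loewner matrix, as in rational interpolation (Mayo & Antoulas, 2007).

### 6.1 *Block Cauchy-like matrices*

Take the nodes $x_j=j$ and $y_j=j+\mathrm i$ for $1\le j\le d$. For a node vector $u$, write $\mathsf D_u=\operatorname{diag}(u)\otimes I_s$, and let $\mathbf 1$ be the stack of $d$ copies of $I_s$. For distinct $u,v\in\{x,y,\bar y\}$, we say that $T$ has *type* $(u,v)$ if
$$\mathsf D_uT-T\mathsf D_v=\Phi\Psi^*,$$
where the *generators* $\Phi,\Psi$ have $O(s)$ columns. Its blocks are $T_{jl}=\Phi_j\Psi_l^*/(u_j-v_l)$, and all denominators have modulus at least 1.

Each of the following takes $O(ds^\varpi+d^2s^2)$ arithmetic operations.

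1. Multiplication by a matrix $V$ with $O(s)$ columns, using $(TV)_j=\Phi_j\sum_l(\Psi_l^*V_l)/(u_j-v_l)$. The same applies to $T^*$, which has type $(\bar v,\bar u)$.
2. Finding generators of $TT'$, where $T'$ has type $(v,w)$ and $w\ne u$, using $\mathsf D_uTT'-TT'\mathsf D_w=\Phi(T'^*\Psi)^*+(T\Phi')\Psi'^*$.
3. Finding $\operatorname{tr}(TT')$, where $T'$ has type $(v,u)$, as $-\sum_{j,l}\operatorname{tr}[(\Psi_j'^*\Phi_j)(\Psi_l^*\Phi_l')]/(u_j-v_l)^2$.

These formulas are polynomials of bounded degree in their inputs. If $ds$ and the norms of the inputs are at most $2^\ell$, then $O(\ell)$ bits give error $2^{-\ell}$.

For inversion we use the recursion of Morf (1980) and Bitmead & Anderson (1980), in the compression-free form of Cardinal (1999).

LEMMA 6.1 Let $P$ be given by $\mathsf D_y^*P-P\mathsf D_y=WJW^*$, where $W$ has $O(s)$ columns and $J$ is skew-Hermitian and unitary, with entries in $\{0,\pm1,\pm\mathrm i\}$. Suppose that $2^{-\ell}I\preceq P\preceq2^\ell I$, $\|W\|\le2^\ell$ and $ds\le2^\ell$. Then $P^{-1}$ has type $(y,\bar y)$, and its generators can be computed with error $2^{-\ell}$ in
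$$(ds^\varpi+d^2s^2)\,\ell\,\bigl(\log(2ds\ell)\bigr)^{O(1)}$$
bit operations.

*Proof.* With $V=P^{-1}W$, we have
$$\mathsf D_yP^{-1}-P^{-1}\mathsf D_y^*=-VJV^*, \tag{6.1}$$
so it suffices to compute $V$. Split the nodes into halves, and let $\Sigma$ be the Schur complement of $P_{11}$. Then
$$V_0=P_{11}^{-1}W_1,\qquad W_\Sigma=W_2-P_{21}V_0,\qquad V_2=\Sigma^{-1}W_\Sigma,\qquad V_1=V_0-P_{11}^{-1}P_{12}V_2 .$$
The block $P_{11}$ satisfies the same displacement equation as $P$, with $W_1$ in place of $W$. Multiplying the trailing block of (6.1) by $\Sigma$ on both sides shows that $\Sigma$ satisfies it with $W_\Sigma$. Thus $V_0$ and $V_2$ are found by recursive calls, and $V_0$ supplies the generators needed to apply $P_{11}^{-1}$. Each level of the recursion costs $O(ds^\varpi+d^2s^2)$ operations.

For the precision, consider a call with spectral bounds $2^{\pm\ell_1}$, with $\|W\|\le2^{\ell_2}$, and with target error $2^{-\ell_3}$. Its input is regarded as exact. Both $P_{11}$ and $\Sigma$ inherit the spectral bounds. A perturbed $W_\Sigma$ still defines a Hermitian matrix, since $J$ is skew-Hermitian. The displayed formulas, including the exact map $W_\Sigma\mapsto\Sigma^{-1}W_\Sigma$, amplify errors by at most $2^{O(\ell_1+\ell_2)}$, provided that the errors are below the reciprocal of such a bound. It therefore suffices to make both recursive calls with the parameters
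$$\ell_1+1,\qquad \ell_2+O(\ell_1),\qquad \ell_3+O(\ell_1+\ell_2).$$
After $\lceil\log_2d\rceil$ levels, all three are $O(\ell\log^2(2d))$.

At a leaf we must invert a dense positive definite matrix of order $s$. The same Schur complement recursion, now on explicit matrices, takes $O(s^\varpi)$ operations and a further factor $O(\log(2s))$ in precision; see also Demmel *et al.* (2007). □

Our Loewner matrices are singular in general, because (3.1) is redundant. We regularize with the matrix $P_0$ whose $(j,l)$ block is $I_s/(2-\mathrm i(l-j))$. It satisfies
$$\mathsf D_y^*P_0-P_0\mathsf D_y=-\mathrm i\,\mathbf 1\mathbf 1^*,\qquad 10^{-5}I\preceq P_0\preceq7I . \tag{6.2}$$
The bounds follow by applying Parseval's identity on each period in
$$v^*P_0v=\int_0^\infty e^{-2t}\Bigl\|\sum_lv_le^{\mathrm ilt}\Bigr\|^2dt .$$

### 6.2 *Proof of Theorem 4.1*

*Step 1: perturbation.* One step of (4.1) amplifies an error smaller than $2^{-b-1}$ by at most $2^{3b+2}$. Thus, for a large constant $c'$, a perturbation of $M$ of norm $2^{-c'b^2}$ changes the two traces by at most $2^{-b-2}$ and keeps all $\|X_j^{\pm1}\|$ below $2^{b+1}$.

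Apply Theorem 5.1 to $2^{-b-1}M$, with $\epsilon=2^{-c'b^2-b-1}$ and an integer $k_0$ between $\max\{Z^{1/(\varpi-1)},ch\}$ and twice that number. Undoing the scaling does not decrease the singular values of (3.1). If $4k_0>N$, take instead $E=0$, $U=Y=I$, $s=N$ and $d=1$.

Assume that the conclusion of Theorem 5.1 holds. From now on, $M$ and $X_j$ denote the perturbed matrix and its exact iterates. They commute with one another.

*Step 2: representation.* Put $\pi_u(\zeta)=\prod_j(\zeta-u_j)$ and $\pi_{u,j}(\zeta)=\pi_u(\zeta)/(\zeta-u_j)$. Let $\mathcal O$ have block rows $U\pi_{x,j}(M)$, and let $\mathcal C$ have block columns $\pi_{y,l}(M)Y$. Lagrange interpolation expresses each monomial of degree less than $d$ in either basis, with coefficients of modulus at most $(2d)^d$. Hence $\mathcal O$ and $\mathcal C$ have rank $N$, and there is an a priori bound
$$\Lambda=2^{d\,b^{O(1)}}$$
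for $2^b$, for $ds$, and for the norms of $\mathcal O$, $\mathcal C$, their pseudoinverses, $U\pi_x(M)$, $\pi_y(M)Y$ and all $X_j^{\pm1}$.

Define the linear maps
$$\mathcal L(X)=\mathcal OX\mathcal C,\qquad F(X)=\mathcal OX\pi_y(M)Y,\qquad H(X)=U\pi_x(M)X\mathcal C .$$
If $X$ commutes with $M$, the identity $(x_j-y_l)I=(M-y_lI)-(M-x_jI)$ gives
$$\mathsf D_x\mathcal L(X)-\mathcal L(X)\mathsf D_y=F(X)\mathbf 1^*-\mathbf 1H(X). \tag{6.3}$$
We store $X$ as the pair $F(X),H(X)$. For $X=I$ and $X=M$, the blocks of this pair are linear combinations of the moments $UM^jY$, $0\le j\le2d$, with coefficients of $O(d\log(2d))$ bits.

*Step 3: inversion.* Suppose that the pair for $X=X_j$ is known with error at most $e_j$. Through (6.3), the computed pair defines a matrix $\widehat T$ of type $(x,y)$, with generators $\Phi,\Psi$. It satisfies
$$\|\widehat T-T\|\le\eta:=2\Lambda e_j,\qquad T=\mathcal L(X).$$
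Put
$$P=\widehat T^*\widehat T+\eta^2P_0,\qquad T^-=P^{-1}\widehat T^* .$$
Since the nodes $x_j$ are real,
$$\mathsf D_y^*P-P\mathsf D_y=(\widehat T^*\Phi)\Psi^*-\Psi(\widehat T^*\Phi)^*-\mathrm i\eta^2\mathbf 1\mathbf 1^* .$$
Lemma 6.1 therefore applies with $W=[\widehat T^*\Phi,\ \Psi,\ \eta\mathbf 1]$, and we obtain generators for $T^-$, which has type $(y,x)$.

The singular value decomposition of $\widehat TP_0^{-1/2}$, together with (6.2), gives
$$\|T^-\|=O(1/\eta),\qquad \|\widehat TT^-\|+\|T^-\widehat T\|=O(1),\qquad \|\widehat TT^-\widehat T-\widehat T\|=O(\eta).$$
Expanding $T=\widehat T+(T-\widehat T)$, we obtain $\|TT^-T-T\|=O(\eta)$. With $\Xi=\mathcal CT^-\mathcal O$,
$$TT^-T-T=\mathcal OX(\Xi-X^{-1})X\mathcal C,$$
and so
$$\|\Xi-X^{-1}\|=O(\Lambda^4\eta). \tag{6.4}$$

The matrix $\Xi$ is never formed. We need only
$$F(\Xi)=\mathcal L(I)T^-F(I),\qquad H(\Xi)=H(I)T^-\mathcal L(I), \tag{6.5}$$
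$$\operatorname{tr}\Xi=\operatorname{tr}\bigl(\mathcal L(I)T^-\bigr),\qquad \operatorname{tr}(M\Xi)=\operatorname{tr}\bigl(\mathcal L(M)T^-\bigr), \tag{6.6}$$
all of which are available from Section 6.1. We evaluate them with error at most $e_0$.

Combining (6.5) with the stored pairs according to (4.1) gives the pair for $X_{j+1}$. The bound (6.4) is linear in $e_j$, so we may take $e_{j+1}=\Lambda^{c''}e_j$ for an absolute constant $c''$. Start with $e_0=\Lambda^{-c''(k+2)}$. For $c''$ large enough, (6.6) at $j=k$ then gives both traces with error at most $2^{-b-2}$.

*Step 4: cost.* All matrices in Step 3, including $P^{-1}$, have norm at most $(\Lambda/e_0)^{O(1)}$. By Section 6.1, a working precision of $d\,b^{O(1)}$ bits suffices. The same precision suffices for the moments, since $2d$ successive products amplify errors by $2^{O(db)}$. The Gaussian variables need only be generated to this precision, for example by the Box–Muller formula.

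The moments require $O(ds)$ matrix–vector products with $M$ and $U$. As $ds=O(qN)$, they cost $NZd\,b^{O(1)}$ bit operations. Forming the initial pairs and performing the $k+1$ inversions costs
$$(ds^\varpi+d^2s^2)\,d\,b^{O(1)}\le(N^2s^{\varpi-2}+N^2d)\,b^{O(1)} .$$
In both cases of Step 1,
$$s\le Z^{1/(\varpi-1)}b^{O(1)},\qquad d\le1+NZ^{-1/(\varpi-1)} .$$
Since $Z\ge N$, the total is $\mathcal T(N,Z)b^{O(1)}$.

A run succeeds with probability at least $3/4$, and then has total error at most $2^{-b-1}$. A run that overflows the allotted word length or divides by zero is stopped and returns zero. Taking medians of the real and imaginary parts over $O(b)$ independent runs gives error and failure probability at most $2^{-b}$. □

## 7. Conclusion

For polynomially conditioned stable systems with $O(N)$ nonzero entries, a randomized algorithm finds the global $H_\infty$ norm to inverse-polynomial accuracy in asymptotically less time than one dense matrix product. The same holds in a backward-error sense for the spectral value set abscissa and radius, when $\varepsilon\|D\|$ stays away from 1. With high probability, the resulting bounds on the stability radius are valid from both sides.

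If $A$ is Hermitian negative definite, $B=C^*=v$ and $D=0$, the continuous-time norm equals $-v^*A^{-1}v$. A smaller exponent for the $H_\infty$ norm would therefore also apply to quadratic forms in the inverse of a sparse positive definite matrix. We do not know whether the present bound can be attained with numbers of polylogarithmic length, which would be a natural first step towards a practical method.
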